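\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\lVert{#1}\rVert}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\lspan}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\ri}{ri}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Amenability of hyperbolicity cones follows from\\ G\r{a}rding's convexity theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A closed convex cone is amenable if, on the span of each face, the distance to
the face is at most a constant multiple of the distance to the cone.
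Louren\c{c}o, Roshchina and Saunderson proved that all hyperbolicity cones are
amenable. We give a short proof in which the only input from the theory of
hyperbolic polynomials is the convexity of their cones. It needs no derivative
relaxations, no prior results on the faces of hyperbolicity cones, and no
general error bound theorem. The argument also gives an explicit amenability
constant, and recovers the fact that faces of hyperbolicity cones are
hyperbolicity cones.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $p$ be a real homogeneous polynomial on $\R^n$ and let $e\in\R^n$ satisfy
$p(e)>0$. The \emph{eigenvalues} of a point $x\in\R^n$ are the zeros of
$t\mapsto p(te-x)$. When the eigenvalues of every point are real, $p$ is called
\emph{hyperbolic with respect to $e$}, and its \emph{hyperbolicity cone} is
\[
  \Lambda_+(p,e)\coloneqq\{x\in\R^n \mid x \text{ has no negative eigenvalue}\}.
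\]
G\r{a}rding~\cite{G59} proved that this cone is convex. The model example is the
determinant on symmetric matrices, with $e$ the identity. It gives the positive
semidefinite cone, whose linear sections are the spectrahedral cones.

Following Louren\c{c}o~\cite{L21}, we call a closed convex cone $\K$
\emph{amenable} if every face $\F$ of $\K$ admits some $\kappa>0$ with
\begin{equation}\label{eq:amenable}
  \dist(x,\F)\le\kappa\,\dist(x,\K)\quad\text{whenever } x\in\lspan\F.
\end{equation}
This property leads to error bounds for conic systems that are not strictly
feasible. It implies that $\K$ is nice~\cite[Proposition~13]{L21}, and hence
facially exposed~\cite[Theorem~3]{P13}.

Renegar~\cite[Theorem~23]{R06} showed that hyperbolicity cones are facially
exposed. Louren\c{c}o, Roshchina and Saunderson established amenability, first
for spectrahedral cones~\cite[Corollary~3.5]{LRS22} and then in general. The
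purpose of this note is to give a simpler proof of the latter result.

\begin{theorem}[{\cite[Theorem~1.1]{LRS24}}]\label{thm:main}
If $p$ is hyperbolic with respect to $e$, then $\Lambda_+(p,e)$ is amenable.
\end{theorem}

A counterexample to the generalized Lax conjecture has recently been
announced~\cite{OAI26}, so one should not expect Theorem~\ref{thm:main} to be
subsumed by the spectrahedral case. The only earlier proof that we know is the
one in~\cite{LRS24}. It realizes a face as the intersection of its span with a
derivative relaxation of $\Lambda_+(p,e)$ whose interior meets that span. This
step uses the description of the relaxations by polynomial inequalities, a lemma
on the coefficients of real-rooted polynomials, and Renegar's theorem that the
multiplicity of the eigenvalue zero is constant on the relative interior of a
face~\cite[Theorem~26]{R06}. The bound~\eqref{eq:amenable} is then deduced from
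the convexity of the relaxation and the linear regularity results of Bauschke,
Borwein and Li~\cite{BBL99}.

We retain from~\cite{LRS24} the idea of viewing a face as a section through the
interior of another cone, but use a different cone. We restrict $p(x+te)$ to
$x\in\lspan\F$ and cancel the largest possible power of $t$. The quotient is
hyperbolic, being a factor of a hyperbolic polynomial. Adding two points of its
cone shows that, for a fixed $z\in\F$, if a step $te$ with $t\ge0$ takes
$x\in\lspan\F$ into $\Lambda_+(p,e)$, then the step $tz$ takes $x$ into $\F$.
Amenability follows at once. The cancellation itself is not new: Amini and
Br\"and\'en~\cite{AB18} use a factorization of this kind, in three variables,
in their discussion of face lattices of hyperbolicity cones. Our contribution is
the observation that, carried out on the whole span of a face, it proves
Theorem~\ref{thm:main} using only the convexity theorem that the statement
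already presupposes.

\paragraph{Outline}
Section~\ref{sec:prelim} fixes notation and states G\r{a}rding's theorem.
Section~\ref{sec:exchange} constructs the point $z$, and
Section~\ref{sec:amenable} deduces Theorem~\ref{thm:main}. These two arguments
make up the entire proof. Sections~\ref{sec:explicit} and~\ref{sec:examples},
which can be skipped, give an explicit choice of $z$ and two examples.
Section~\ref{sec:discussion} relates the proof to projectional exposedness.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Convex analysis}

Distances are measured in an arbitrary fixed norm $\norm{\cdot}$ on $\R^n$, and
$\interior$ and $\ri$ stand for interior and relative interior. A \emph{face} of
a closed convex cone $\K$ is a nonempty closed convex cone $\F\subseteq\K$ such
that $x,y\in\K$ and $x+y\in\F$ force $x,y\in\F$. Since $\lspan\F=\F-\F$, the
definition gives
\begin{equation}\label{eq:face}
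  \F=\K\cap\lspan\F.
\end{equation}
Like any convex cone, $\F$ has nonempty interior in its span. Hence a polynomial
that vanishes on $\F$ vanishes on $\lspan\F$.

\subsection{Hyperbolic polynomials and hyperbolicity cones}

The definitions of Section~\ref{sec:intro} make sense on any finite-dimensional
real vector space. We allow positive constants as hyperbolic polynomials; their
cone is the whole space. By homogeneity, the zeros of $s\mapsto p(x+se)$ are the
negatives of the eigenvalues of $x$. So hyperbolicity says that these zeros are
always real, and
\begin{equation}\label{eq:ray}
  x\in\Lambda_+(p,e)\iff p(x+se)\ne0\text{ for all } s>0.
\end{equation}

\begin{theorem}[{G\r{a}rding~\cite{G59}; see also~\cite[Section~2]{HL09}}]
\label{thm:garding}
If $p$ is hyperbolic with respect to $e$, then $\Lambda_+(p,e)$ is a closed
convex cone with $e$ in its interior.
\end{theorem}

From now on $p$ is hyperbolic with respect to $e$, and $\Lambda_+$ abbreviates
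$\Lambda_+(p,e)$.

\section{Faces of hyperbolicity cones}
\label{sec:faces}

\subsection{Replacing the direction of hyperbolicity by a point of a face}
\label{sec:exchange}

\begin{proposition}\label{prop:exchange}
Let $\F$ be a face of $\Lambda_+$ and let $L=\lspan\F$. There is a point
$z\in\F$ such that, for all $x\in L$ and $t\ge0$,
\begin{equation}\label{eq:exchange}
  x+te\in\Lambda_+\quad\Longrightarrow\quad x+tz\in\F.
\end{equation}
\end{proposition}

\begin{proof}
Regard $p(x+te)$ as a polynomial in $(x,t)\in L\times\R$. It is nonzero because
$p(e)>0$, so we can write
\begin{equation}\label{eq:factor}
  p(x+te)=t^m q(x,t),
\end{equation}
where $m\ge0$ and $q$ is a homogeneous polynomial on $L\times\R$ not divisible
by $t$. We have $q(0,1)=p(e)>0$, and every zero of $s\mapsto q(x,t+s)$ is a zero
of $s\mapsto p(x+te+se)$, hence real. Thus $q$ is hyperbolic with respect to
$(0,1)$. By~\eqref{eq:ray} its hyperbolicity cone is
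\[
  \C=\{(x,t)\in L\times\R \mid q(x,s)\ne0\text{ for all } s>t\},
\]
and $\C$ is convex by Theorem~\ref{thm:garding}. Since $q(x,s)$ and $p(x+se)$
have the same positive zeros $s$,
\begin{equation}\label{eq:agree}
  (x,t)\in\C\iff x+te\in\Lambda_+\qquad\text{for } x\in L \text{ and } t\ge0.
\end{equation}

As $t$ does not divide $q$, the polynomial $q(\cdot,0)$ is not identically zero
on $L$, and so $q(z,0)\ne0$ for some $z\in\F$. By~\eqref{eq:agree} we also have
$(z,0)\in\C$. The finitely many zeros of $q(z,\cdot)$ are therefore all
negative, so $(z,-\mu)\in\C$ for some $\mu>0$. Replacing $z$ by $z/\mu$, we may
assume that $(z,-1)\in\C$.

Now let $x\in L$ and $t\ge0$ satisfy $x+te\in\Lambda_+$. Then $(x,t)\in\C$
by~\eqref{eq:agree}, and since $\C$ is a convex cone,
\[
  (x+tz,0)=(x,t)+t\,(z,-1)\in\C.
\]
By~\eqref{eq:agree} and~\eqref{eq:face}, $x+tz\in\Lambda_+\cap L=\F$.
\end{proof}

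\subsection{Explicit choice of the point}
\label{sec:explicit}

Any relative interior point of the face can serve as $z$ once it is suitably
scaled. In this subsection we keep the notation $L$, $m$, $q$, $\C$ and $z$ of
the preceding proof.

\begin{corollary}\label{cor:explicit}
Let $w\in\ri\F$. Then zero has multiplicity exactly $m$ as an eigenvalue of $w$.
If $\mu>0$ is a lower bound for the nonzero eigenvalues of $w$,
then~\eqref{eq:exchange} holds with $w/\mu$ in place of $z$.
\end{corollary}

\begin{proof}
Choose $\delta>0$ with $w-\delta z\in\F$. Then
\begin{equation}\label{eq:delta}
  (w,-\delta)=(w-\delta z,0)+\delta\,(z,-1)\in\C,
\end{equation}
so $q(w,0)\ne0$. By~\eqref{eq:factor}, the eigenvalue zero has multiplicity $m$,
and the zeros of $q(w,\cdot)$ are the negatives of the nonzero eigenvalues of
$w$. Hence $(w/\mu,-1)\in\C$, which is all that the last paragraph of the proof
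of Proposition~\ref{prop:exchange} requires.
\end{proof}

In particular, the constancy of multiplicity from~\cite[Theorem~26]{R06} is here
a consequence of the argument. We also recover~\cite[Corollary~3.4]{LRS24}. For
this one statement we use a second result of G\r{a}rding~\cite{G59}: a
hyperbolic polynomial is hyperbolic with respect to every interior point of its
cone, and all such points give the same cone.

\begin{corollary}\label{cor:faces}
For $w\in\ri\F$, the polynomial $q(\cdot,0)$ on $L$ is hyperbolic with respect
to $w$, and its hyperbolicity cone is $\F$.
\end{corollary}

\begin{proof}
Since $(0,1)\in\interior\C$, it follows from~\eqref{eq:delta} that
$(w,0)\in\interior\C$. So $q$ is hyperbolic with respect to $(w,0)$, with cone
$\C$. Now restrict to $L\times\{0\}$, which meets $\C$ in $\F\times\{0\}$
by~\eqref{eq:agree} and~\eqref{eq:face}.
\end{proof}

\subsection{Illustrative examples}
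\label{sec:examples}

First let $p$ be the determinant on symmetric $d\times d$ matrices, let $e=I_d$,
and let $\F$ consist of the positive semidefinite matrices $X\oplus0$ with $X$
of size $r\times r$. Then~\eqref{eq:factor} reads
\[
  \det\bigl((X\oplus0)+tI_d\bigr)=t^{d-r}\det(X+tI_r).
\]
Thus $\C=\{(X,t)\mid X+tI_r\succeq0\}$, and we may take $z=I_r\oplus0$.
Cancelling $t^{d-r}$ discards the constraint $t\ge0$ imposed by the lower block,
and this is what allows $(z,-1)$ to lie in $\C$.

Next let $p$ be the elementary symmetric cubic in four variables and let
$e=(1,1,1,1)$, so that $\Lambda_+$ is a cone over the three-dimensional
elliptope. One edge of the elliptope corresponds to the face
$\F=\{(a,0,0,b)\mid a,b\ge0\}$. Here
\[
  p(a+t,t,t,b+t)=t\,\bigl(2ab+3(a+b)t+4t^2\bigr)
  =\frac t2\,\det\begin{bmatrix}2a+3t&t\\ t&2b+3t\end{bmatrix},
\]
and $\C$ is the set of $(a,b,t)$ for which the displayed matrix is positive
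semidefinite. It contains $(2,2,-1)$, so we may take $z=(2,0,0,2)$. This agrees
with Corollary~\ref{cor:explicit}, since $w=(1,0,0,1)$ has eigenvalues $0$,
$1/2$ and $1$.

\section{Amenability of hyperbolicity cones}
\label{sec:amenable}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $\rho>0$ such that $\Lambda_+$ contains the closed ball of radius $\rho$
about $e$. Let $\F$ be a face of $\Lambda_+$ and let $z$ be given by
Proposition~\ref{prop:exchange}. For $x\in\lspan\F$, let $y$ be a point of
$\Lambda_+$ nearest to $x$, and put $t=\norm{x-y}/\rho$. Then
$te+(x-y)\in\Lambda_+$ by the choice of $\rho$, and adding $y$ gives
$x+te\in\Lambda_+$. By~\eqref{eq:exchange} we have $x+tz\in\F$, so
\[
  \dist(x,\F)\le t\,\norm{z}=\frac{\norm{z}}{\rho}\,\dist(x,\Lambda_+).
\]
Hence~\eqref{eq:amenable} holds for any positive $\kappa\ge\norm{z}/\rho$.
\end{proof}

By Corollary~\ref{cor:explicit}, if $w\in\ri\F$ has smallest nonzero eigenvalue
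$\mu$, then one can take
\[
  \kappa=\frac{\norm{w}}{\rho\,\mu}.
\]
For a nonzero face of the positive semidefinite cone, with the operator norm,
$\rho=1$ and $w=I_r\oplus0$, this gives the best possible value $\kappa=1$.

\section{Discussion}
\label{sec:discussion}

A face $\F$ of a cone $\K$ is \emph{projectionally exposed} if some idempotent
linear map sends $\K$ onto $\F$. Proposition~\ref{prop:exchange} can be read in
these terms. Suppose that $\F\ne\Lambda_+$, so that $L=\lspan\F$ misses
$\interior\Lambda_+$. Then $e\notin L$, and a point $x+te$ with $x\in L$ can lie
in $\Lambda_+$ only if $t\ge0$. The projection $x+te\mapsto x+tz$ of
$L\oplus\R e$ onto $L$ therefore maps the section $\Lambda_+\cap(L\oplus\R e)$
onto $\F$, which is a face of codimension one in that section.

Links between such projections and amenability are known in both directions.
Projectionally exposed cones are amenable~\cite[Proposition~9]{L21}, and
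amenability is used in~\cite[Theorem~6.2]{LRS22} to construct projections onto
faces of codimension one. In the proof above, the projection is read off from
the factorization~\eqref{eq:factor}, and Section~\ref{sec:amenable} shows that
having it on a single section through $e$ is enough for amenability. Whether
there is always a projection of $\R^n$ that maps all of $\Lambda_+$ onto $\F$ is
recorded as open in~\cite{LRS25}, even for spectrahedral cones, and our argument
does not decide it.

\end{document}
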